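# Robustness of Gaussian Centered L-moments based on the slope of the influence function

Claude

*Autonomous unpublished manuscript*

**Abstract.** An, Zhang, Oja and Marron compared measures of skewness and kurtosis by the growth of their influence functions at Tukey's $h$ distributions. We give a short proof of their theorem, for every order of moment and every $h>0$ at which the measure concerned is defined. The slope of the influence function of an L-functional is its score function, so l'Hôpital's rule gives the growth rates of all three families of L-moment ratios at once, with exact constants. For the Rescaled L-moments we show that the constant never vanishes, by extending Hosking's bound on L-moment ratios. We also verify Oja's criteria for the Hermite L-moments, wherever they are finite, without differentiation or integration by parts.

**Keywords:** influence function; L-moments; skewness; kurtosis; Stieltjes function

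**AMS Subject Classification:** 62G30; 62G35

## 1. Introduction

Screening thousands of variables for unusual marginal distributions calls for summaries that respond to shape and not to a few outliers. The conventional skewness and kurtosis
$$
\gamma_1=\frac{E(X-EX)^3}{(\operatorname{Var}X)^{3/2}},\qquad \gamma_2=\frac{E(X-EX)^4}{(\operatorname{Var}X)^2}-3
$$
are poorly suited to this task. The *L-moments* of Hosking (1990) are more robust, but their reference shape is the uniform distribution. The paper An et al. (2019) studied two variants whose terms of order three and higher vanish at the Gaussian distributions. One is the family of *Hermite L-moments* (*HL-moments*), which goes back to Brown and Hettmansperger (1996) and Decurninge (2014). The other is the family of *Rescaled L-moments* (*RL-moments*).

The theorem that An et al. present as their main result, Theorem 6.3 of that paper, ranks these measures by the growth of their influence functions at Tukey's $h$ distributions. It is our Theorem 4.2. The original statement says "for all $h>0$". This has to be read as all $h>0$ for which the measure exists, and we make those ranges explicit.

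Our proof never evaluates the influence function of an L-moment ratio and never inverts Tukey's transformation. It uses only the slope of the influence function, which can be read off from the definition of the ratio. The same few lines cover the three families and all orders.

The lower bounds require that the limiting slope is not zero. This is immediate for the HL-moments, and it is easy for the RL-skewness and RL-kurtosis. For the RL-moments of even order $r\ge6$ it is a real issue, which any complete proof has to settle. We settle it in Theorem 3.3, for which we know of no earlier source.

Several ingredients are classical. The influence function of an L-functional appears in Serfling (1980, Chapter 8) and Huber and Ronchetti (2009, Chapter 3). Those of the conventional and quantile-based measures were studied by Ruppert (1987) and Groeneveld (1991). Hosking (1989, 1990) showed that the classical L-moment ratios are less than one in absolute value, and that the first four L-moment measures satisfy Oja's criteria. Our proof of those criteria for the HL-moments uses the sign-change method of Karlin and Novikoff (1963) and van Zwet (1964). We use none of the results of An et al. Their proofs are in a separate supplement that was not available to us, so we make no line-by-line comparison, and the routine steps may well overlap.

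Section 2 fixes notation. Section 3 treats the two families of Gaussian Centered L-moments, and Section 4 gives the robustness theorem. All proofs are in the Supplementary Material at the end of this paper.

## 2. Mathematical preliminaries

Let $\mathcal F$ be the class of absolutely continuous distribution functions that are strictly increasing on the interval where $0<F<1$. We write $F^{-1}$ for the quantile function, $F_{a,b}$ for the distribution of $aX+b$ when $X\sim F$, and $X_{j:r}$ for the $j$-th order statistic in a sample of size $r$. The standard Gaussian variable $Z$ has distribution function $\Phi$ and density $\phi$, and $\mathcal U$ is the uniform distribution on $(0,1)$.

The probabilists' Hermite polynomials $H_n$ are monic and begin with $1,\ z,\ z^2-1,\ z^3-3z$. The shifted Legendre polynomials satisfy
$$
P_n^*(u)=\sum_{j=0}^n(-1)^{n-j}\binom nj^2u^j(1-u)^{n-j},\qquad |P_n^*(u)|\le1\quad(0\le u\le1);\tag{1}
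$$
see Sections 4.3 and 7.21 of Szegő (1959).

A *Stieltjes function* is a function on $(0,\infty)$ of the form
$$
S(w)=b+\int_{[0,\infty)}\frac{\nu(d\tau)}{w+\tau},\tag{2}
$$
where $b\ge0$ and $\nu$ is a positive measure with $\int(1+\tau)^{-1}\nu(d\tau)<\infty$. We use the following classical criterion. A nonnegative function on $(0,\infty)$ is a Stieltjes function if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}w\cdot\operatorname{Im}S(w)\le0$ (Schilling et al. 2012, Chapter 7).

### 2.1. L-functionals and L-moments

The *L-functional* with *score* $J$ is $\theta(G)=\int_0^1G^{-1}(u)J(u)\,du$. It is defined for every distribution $G$, continuous or not, for which the integral converges absolutely. Suppose that $\int_0^1J=0$. Inserting $G^{-1}(u)=\int\{I(G(y)<u)-I(y<0)\}\,dy$ and applying Fubini's theorem gives
$$
\theta(G)=\int_{-\infty}^\infty K(G(y))\,dy,\qquad K(u)=\int_u^1J(v)\,dv.\tag{3}
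$$

For $G$ with finite mean, let $\delta_{j:r}(G)=E(X_{j+1:r}-X_{j:r})$. The event $X_{j:r}\le y<X_{j+1:r}$ occurs when exactly $j$ observations are at most $y$, so
$$
\delta_{j:r}(G)=\binom rj\int G(y)^j\{1-G(y)\}^{r-j}\,dy.\tag{4}
$$
For $r\ge2$, the $r$-th L-moment is
$$
\lambda_r=\frac1r\sum_{k=0}^{r-1}(-1)^k\binom{r-1}kEX_{r-k:r}
=\frac1r\sum_{j=0}^{r-2}(-1)^{r-j}\binom{r-2}j\delta_{j+1:r},\tag{5}
$$
where the second form follows from Pascal's rule. In particular $\lambda_2(G)=\int G(1-G)\,dy$. For each family of moments a star denotes division by the second moment, as in $\lambda_r^*=\lambda_r/\lambda_2$.

### 2.2. Oja's criteria

**Definition 2.1** (Oja 1981). For $F,G\in\mathcal F$ put $\psi=G^{-1}\circ F$, and let $a\ne0$. A functional $\theta$ is a

- (a) *measure of location* if $\theta(F_{a,b})=a\theta(F)+b$, and $\theta(F)\le\theta(G)$ whenever $\psi(x)-x$ is nonnegative;
- (b) *measure of scale* if $\theta(F_{a,b})=|a|\theta(F)$, and $\theta(F)\le\theta(G)$ whenever $\psi(x)-x$ is nondecreasing;
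- (c) *measure of skewness* if $\theta(F_{a,b})=\operatorname{sign}(a)\theta(F)$, and $\theta(F)\le\theta(G)$ whenever $\psi$ is convex;
- (d) *measure of kurtosis* for symmetric distributions if $\theta(F_{a,b})=\theta(F)$, and $\theta(F)\le\theta(G)$ whenever $\psi$ is concave to the left and convex to the right of the center of $F$.

Parts (a) and (b) are in Oja's original form, which uses $\psi(x)-x$ where An et al. print $\psi(x)$.

## 3. Gaussian Centered L-moments

### 3.1. Hermite L-moments

The $r$-th HL-moment $\eta_r$ is the L-functional with score $H_{r-1}\circ\Phi^{-1}$. With $q_F=F^{-1}\circ\Phi$, this reads
$$
\eta_r(F)=E\{q_F(Z)H_{r-1}(Z)\}.\tag{6}
$$
The following is Theorem 3.1 of An et al. (2019). It is not needed in Section 4.

**Theorem 3.1.** On the distributions in $\mathcal F$ for which their defining integrals converge absolutely, $\eta_1,\eta_2,\eta_3^*$ and $\eta_4^*$ are measures of location, scale, skewness and kurtosis, respectively.

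*Proof.* See Subsection S.1. ∎

### 3.2. Rescaled L-moments

Let $F_0$ be $\Phi$ or $\mathcal U$. Dividing each spacing in Equation (5) by its value at $F_0$ defines
$$
\rho_{F_0,r}(G)=\frac1r\sum_{j=0}^{r-2}(-1)^{r-j}\binom{r-2}j\frac{\delta_{j+1:r}(G)}{\delta_{j+1:r}(F_0)},\qquad r\ge2.
$$
The RL-moments are $\rho_r=\rho_{\Phi,r}$. All the spacings of $\mathcal U$ equal $1/(r+1)$, so $\rho_{\mathcal U,r}=(r+1)\lambda_r$. Thus the L- and RL-moments can be handled together.

Put $n=r-2$ and $m_j=\int F_0^{j+1}(1-F_0)^{n-j+1}\,dy$. By Equation (4),
$$
\rho_{F_0,r}(G)=\int G(1-G)\,W_r(G)\,dy,\qquad
W_r(u)=\frac1r\sum_{j=0}^n(-1)^{n-j}\binom nj\frac{u^j(1-u)^{n-j}}{m_j}.\tag{7}
$$
By Equation (3), $\rho_{F_0,r}$ is the L-functional with the polynomial score $J_r=-\{u(1-u)W_r(u)\}'$. The symmetry of $F_0$ gives $m_j=m_{n-j}$, and hence $W_r(1-u)=(-1)^rW_r(u)$. Therefore
$$
J_r(1)=W_r(1)=\frac1{\delta_{r-1:r}(F_0)},\qquad J_r(0)=(-1)^{r-1}J_r(1).\tag{8}
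$$
The polynomial $W_2$ is a positive constant, and $\rho_{F_0,2}=W_2\lambda_2$.

To bound $W_r$ we need one property of the Gaussian distribution.

**Theorem 3.2.** There is a Stieltjes function $S$ such that $(\Phi^{-1})'(u)=S(u(1-u))$ for $0<u<1$.

*Proof.* See Subsection S.2. ∎

The uniform distribution has the same property, with $S\equiv1$.

**Theorem 3.3.** Let $F_0$ be $\Phi$ or $\mathcal U$, and let $r\ge3$. Every $F\in\mathcal F$ with finite mean satisfies
$$
|\rho_{F_0,r}^*(F)|<b_r,\qquad\text{where}\quad b_r=\frac{W_r(1)}{W_2}=\frac{\delta_{1:2}(F_0)}{\delta_{r-1:r}(F_0)}.
$$

*Proof.* See Subsection S.3. ∎

For $F_0=\mathcal U$ this is Hosking's bound $|\lambda_r^*|<1$.

## 4. Robustness

The *influence function* of a functional $\theta$ at $F$ is
$$
\operatorname{IF}(x;F,\theta)=\lim_{\epsilon\downarrow0}\frac{\theta(F_{\epsilon,x})-\theta(F)}\epsilon,\qquad F_{\epsilon,x}(y)=(1-\epsilon)F(y)+\epsilon I(y\ge x).
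$$
We write $A(x)=\Theta(B(x))$ if $A(x)/B(x)$ stays between two positive constants for all large $|x|$, and $A\sim B$ if the ratio tends to one.

*Tukey's $h$ distribution* $T_{0,h}$ is the distribution of $q(Z)$, where $q(z)=ze^{hz^2/2}$. Its $k$-th absolute moment is finite exactly when $h<1/k$. As baselines we include Bowley's skewness and Ruppert's kurtosis. With $Q=F^{-1}$, these are
$$
\gamma_{0.25}=\frac{Q(0.75)+Q(0.25)-2Q(0.5)}{Q(0.75)-Q(0.25)},\qquad
\gamma_{0.1,0.3}=\frac{Q(0.9)-Q(0.1)}{Q(0.7)-Q(0.3)}.
$$

We first record the classical slope identity, in a form that allows the unbounded Hermite scores.

**Theorem 4.1.** Let $F=T_{0,h}$ with $0<h<1$. Let $\theta$ be an L-functional whose score $J$ is continuous on $(0,1)$, has integral zero, and is such that $|J(\Phi(z))|$ is bounded by a polynomial in $|z|$. Then the influence function exists for every $x$, and
$$
\frac d{dx}\operatorname{IF}(x;F,\theta)=J(F(x)).
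$$

*Proof.* See Subsection S.4. ∎

We can now state the main theorem.

**Theorem 4.2.** For every $r\ge3$, the influence functions at $T_{0,h}$ have the following orders.

| Measure $\theta$ | Order of $\lvert\operatorname{IF}(x;T_{0,h},\theta)\rvert$ | Range of $h$ |
|---|---|---|
| $\gamma_{0.25}$, $\gamma_{0.1,0.3}$ | $\Theta(1)$ | $h>0$ |
| $\lambda_r^*$, $\rho_r^*$ | $\Theta(\lvert x\rvert)$ | $0<h<1$ |
| $\eta_r^*$ | $\Theta\big(\lvert x\rvert\{\log(\lvert x\rvert+1)\}^{(r-1)/2}\big)$ | $0<h<1$ |
| $\gamma_1$ | $\Theta(\lvert x\rvert^3)$ | $0<h<1/3$ |
| $\gamma_2$ | $\Theta(\lvert x\rvert^4)$ | $0<h<1/4$ |

More precisely, let $0<h<1$ and $s=\operatorname{sign}(x)$, and let $F_0$ be $\Phi$ or $\mathcal U$. With all moments evaluated at $T_{0,h}$, as $|x|\to\infty$,
$$
\operatorname{IF}(x;T_{0,h},\eta_r^*)\sim s^r(1-h)^{3/2}\,|x|\Big(\frac{2\log|x|}h\Big)^{(r-1)/2},\tag{9}
$$
$$
\frac{\operatorname{IF}(x;T_{0,h},\rho_{F_0,r}^*)}{|x|}=\frac{s^rb_r-\rho_{F_0,r}^*}{\lambda_2}+o(1).\tag{10}
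$$

*Proof.* See Subsection S.5. ∎

No case is lost through the ranges of $h$. For $h\ge1$ the denominators $\lambda_2,\rho_2,\eta_2$ are infinite. The measures $\gamma_1$ and $\gamma_2$ do not exist for $h\ge1/3$ and $h\ge1/4$, respectively.

Equation (10) shows that the order $\Theta(|x|)$ is equivalent to $\rho_r^*\ne s^rb_r$ for both signs $s$. For odd $r$ this is clear, because $\rho_r^*=0$ by symmetry. For $r=4$ it follows from Equation (7), which gives $W_4(u)<W_4(1)$ on $(0,1)$ by inspection. For the RL-moments, then, Theorems 3.2 and 3.3 are needed only at the even orders $r\ge6$.

## Supplementary Material

### S.1. Proof of Theorem 3.1

We have $q_{F_{a,b}}(z)=a\,q_F(\operatorname{sign}(a)z)+b$. The four transformation rules follow from Equation (6), the parity of $H_{r-1}$, and $EH_{r-1}(Z)=0$ for $r\ge2$. Also $\eta_2(F)=E[Z\{q_F(Z)-q_F(0)\}]>0$. It remains to check the orderings, for which we use $q_G=\psi\circ q_F$.

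*Location and scale.* Put $d=q_G-q_F$. If $d\ge0$, then $\eta_1(G)-\eta_1(F)=Ed(Z)\ge0$. If $d$ is nondecreasing, then $\eta_2(G)-\eta_2(F)=E[Z\{d(Z)-d(0)\}]\ge0$.

*Skewness.* Put $c=\eta_3^*(F)$ and $p(z)=z^2-1-cz$. Then $p(Z)$ is orthogonal to $1$ and to $q_F(Z)$, and $p$ has two real roots $z_1<z_2$. Let $\ell$ be the affine function that agrees with $\psi$ at $q_F(z_1)$ and $q_F(z_2)$. By convexity, $q_G-\ell\circ q_F$ is nonpositive between the roots and nonnegative outside them, and so is $p$. Hence
$$
0\le E[p(Z)\{q_G(Z)-\ell(q_F(Z))\}]=\eta_3(G)-c\,\eta_2(G).
$$

*Kurtosis.* Center $F$ and $G$ at zero, so that $q_F$ and $q_G$ are odd. Put $c=\eta_4^*(F)$ and $p(z)=z(z^2-3-c)$. Then $p(Z)$ is orthogonal to $q_F(Z)$. Since $3+c=E\{Z^3q_F(Z)\}/\eta_2(F)>0$, the polynomial $p$ has a positive root $z_0$. As $\psi(0)=0$ and $\psi$ is convex to the right of zero, $q_G/q_F$ is nondecreasing on $(0,\infty)$. Let $k$ be its value at $z_0$. Then $p\cdot(q_G-kq_F)$ is even and nonnegative, so
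$$
0\le E[p(Z)\{q_G(Z)-kq_F(Z)\}]=\eta_4(G)-c\,\eta_2(G).\qquad∎
$$

### S.2. Proof of Theorem 3.2

We continue $\Phi^{-1}$ into the complex plane along horizontal lines. For $t\ge0$, let $\zeta\ge0$ be determined by $\int_0^\zeta\phi(iy)\,dy=t$, so that $\Phi(i\zeta)=\frac12+it$. Solve
$$
z'(s)=1/\phi(z(s)),\qquad z(0)=i\zeta,\qquad s\ge0.
$$
Along the solution, $\Phi(z)=\frac12+s+it$ and $\frac d{ds}\phi(z)=-z$.

If $t=0$, the solution is $\Phi^{-1}(\frac12+s)$ for $s<\frac12$. If $t>0$, put $\alpha=\operatorname{Im}z$ and $\beta=-\operatorname{Im}\phi(z)$. Then
$$
\alpha'=\beta/|\phi(z)|^2,\qquad\beta'=\alpha,\qquad\alpha(0)=\zeta>0,\qquad\beta(0)=0.
$$
While $\alpha>0$, the function $\beta$ increases, and therefore so does $\alpha$. Hence $\alpha\ge\zeta$ and $\beta\ge\zeta s$ as long as the solution exists. This gives $|z'|\le1/(\zeta s)$ for $s>0$, so the solution exists for all $s\ge0$.

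By continuous dependence on initial values, $z$ is a continuous function of $u=\frac12+s+it$ on
$$
\Omega=\{s\ge0,\ t>0\}\cup\{0\le s<\tfrac12,\ t=0\}.
$$
It is holomorphic in the interior, because $\Phi(z)=u$ and $\Phi'$ has no zeros.

The map $w=u(1-u)=\frac14-(s+it)^2$ is a homeomorphism of $\Omega$ onto $\{\operatorname{Im}w<0\}\cup(0,\infty)$, conformal in the interior. Define $S(w)=1/\phi(z)$. In the lower half-plane, $\operatorname{Im}S=\beta/|\phi(z)|^2\ge0$. On $(0,\infty)$ we have $S>0$, because there $z$ is real or purely imaginary.

Schwarz reflection now extends $S$ to $\mathbb C\setminus(-\infty,0]$, and the criterion of Section 2 shows that $S$ is a Stieltjes function. Finally, $S(u(1-u))=1/\phi(\Phi^{-1}(u))=(\Phi^{-1})'(u)$ for $\frac12\le u<1$, and by symmetry for all $0<u<1$. ∎

### S.3. Proof of Theorem 3.3

We show that $|W_r|\le W_r(1)$ on $[0,1]$. Write $(F_0^{-1})'(u)=S(u(1-u))$ with $S$ as in Equation (2). For $0\le j\le n$, let $B_j$ have the beta density $(n+1)\binom nju^j(1-u)^{n-j}$, and put
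$$
w_j=B_j(1-B_j),\qquad M_j=E\{w_jS(w_j)\}>0.
$$
Substituting $u=F_0(y)$ gives $M_j=(n+1)\binom njm_j$. Therefore
$$
W_r(u)=\frac{n+1}r\sum_{j=0}^n(-1)^{n-j}\binom nj^2u^j(1-u)^{n-j}\frac1{M_j}.\tag{11}
$$

Let $\mathcal C\subset\mathbb R^{n+1}$ be the closed convex cone generated by the vectors $(t^j)_{j=0}^n$ with $t>0$. It contains the nonnegative constants and is closed under coordinatewise products. Let $\mathcal D$ be the closure of the convex cone $\{A-p:A\in\mathbb R,\ p\in\mathcal C\}$.

*Step 1: $M\in\mathcal D$.* Let $U$ and $V$ be independent standard gamma variables with shapes $j+1$ and $n-j+1$. Then $U/(U+V)$ is distributed as $B_j$ and is independent of $U+V$, and $E(U+V)^{-1}=1/(n+1)$. For $\alpha,\beta>0$ it follows that
$$
E\frac1{\alpha B_j+\beta(1-B_j)}=(n+1)E\frac1{\alpha U+\beta V}
=(n+1)\int_0^\infty\frac{ds}{(1+\alpha s)^{j+1}(1+\beta s)^{n-j+1}}.
$$
The integrand is geometric in $j$, so this vector lies in $\mathcal C$. Given $\tau>0$, write $\tau=v(v-1)$ with $v>1$. Then
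$$
\frac{w_j}{w_j+\tau}=1-\frac\tau{2v-1}\Big(\frac1{v-B_j}+\frac1{v-1+B_j}\Big),
$$
and both denominators in the bracket have the form just treated. Hence $\big(E\{w_j/(w_j+\tau)\}\big)_j\in\mathcal D$, which is also trivially true for $\tau=0$. Multiplying by $\tau$ and letting $\tau\to\infty$ gives $(Ew_j)_j\in\mathcal D$. Equation (2) now yields $M\in\mathcal D$.

*Step 2: $1/M\in\mathcal C$.* If $A-p$ has positive coordinates and $p\in\mathcal C$, then $0\le p_j<A$, and
$$
\frac1{A-p}=\sum_{k\ge0}\frac{p^k}{A^{k+1}}\in\mathcal C.
$$
The positive vector $M$ is a limit of such vectors, so $1/M\in\mathcal C$. This is the usual passage from negative definite to positive definite functions; see Berg et al. (1984, Chapter 3).

*Step 3: the bound.* Every $c\in\mathcal C$ satisfies
$$
\Big|\sum_{j=0}^n(-1)^{n-j}\binom nj^2u^j(1-u)^{n-j}c_j\Big|\le(1-u)c_0+uc_n,\qquad0\le u\le1.
$$
It suffices to check this for $c_j=t^j$. By Equation (1) and convexity, the left side is then
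$$
(1-u+tu)^n\Big|P_n^*\Big(\frac{tu}{1-u+tu}\Big)\Big|\le(1-u+tu)^n\le1-u+ut^n.
$$
Take $c=1/M$. Since $M_0=M_n$, Equation (11) gives $|W_r|\le W_r(1)$.

The polynomial $W_r$ is not constant, because its Bernstein coefficients in Equation (7) alternate in sign. Hence the inequality is strict except at finitely many points. Integrating in Equation (7) gives $|\rho_{F_0,r}(F)|<W_r(1)\lambda_2(F)$, and division by $\rho_{F_0,2}=W_2\lambda_2$ completes the proof. ∎

### S.4. Proof of Theorem 4.1

Since $h<1$, we have $E|q(Z)J(\Phi(Z))|<\infty$. The quantile $F_{\epsilon,x}^{-1}(u)$ lies between $x$ and $F^{-1}(u)$, so Equation (3) applies to both $F$ and $F_{\epsilon,x}$. By the mean value theorem,
$$
\frac{K(F_{\epsilon,x}(y))-K(F(y))}\epsilon=\{F(y)-I(y\ge x)\}J(v)
$$
for some $v$ between $F(y)$ and $F_{\epsilon,x}(y)$.

Fix $0<a<1-h$. The inequality $\Phi(z)\{1-\Phi(z)\}\le e^{-z^2/2}$ and the growth assumption give $|J(v)|\le C\{v(1-v)\}^{-a}$. For $\epsilon\le\frac12$ we have $v(1-v)\ge F(y)\{1-F(y)\}/4$. Also $|F(y)-I(y\ge x)|\le C_xF(y)\{1-F(y)\}$. The difference quotient is therefore dominated by a multiple of $\{F(1-F)\}^{1-a}$, and
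$$
\int\{F(1-F)\}^{1-a}\,dy\le\int(1+hz^2)e^{-(1-a-h)z^2/2}\,dz<\infty.
$$
Dominated convergence gives $\operatorname{IF}(x;F,\theta)=\int\{F(y)-I(y\ge x)\}J(F(y))\,dy$. This is a constant plus $\int_0^xJ(F(y))\,dy$. ∎

### S.5. Proof of Theorem 4.2

Put $F=T_{0,h}$ and $Q=F^{-1}$.

*The three families of L-moment ratios.* Let $\theta_r$ be $\eta_r$ or $\rho_{F_0,r}$, and denote its score by $J_r$. Theorem 4.1 and the quotient rule give
$$
\frac d{dx}\operatorname{IF}(x;F,\theta_r^*)=\frac{J_r(F(x))-\theta_r^*J_2(F(x))}{\theta_2}.\tag{12}
$$

For the HL-moments, write $x=q(z)$. Then $F(x)=\Phi(z)$, and the slope (12) is $\{H_{r-1}(z)-\eta_r^*z\}/\eta_2\sim z^{r-1}/\eta_2$. Here $\eta_2=E(Z^2e^{hZ^2/2})=(1-h)^{-3/2}$. From $\log|x|=\log|z|+hz^2/2$ we get $z\sim s(2\log|x|/h)^{1/2}$. Since $\frac d{dx}\{x(\log|x|)^k\}\sim(\log|x|)^k$, l'Hôpital's rule gives Equation (9).

For $\rho_{F_0,r}$, Equation (8) shows that the slope (12) tends to $s(s^rb_r-\rho_{F_0,r}^*)/\lambda_2$ as $x\to s\infty$. L'Hôpital's rule gives Equation (10), whose limit is nonzero by Theorem 3.3. The choice $F_0=\Phi$ covers $\rho_r^*$. The choice $F_0=\mathcal U$ covers $\lambda_r^*=3\rho_{\mathcal U,r}^*/(r+1)$.

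*The conventional measures.* Contamination changes the $k$-th raw moment $\mu_k$ to $\mu_k+\epsilon(x^k-\mu_k)$. The measure $\gamma_1$ is a smooth function of $\mu_1,\mu_2,\mu_3$ with $\partial\gamma_1/\partial\mu_3=\sigma^{-3}$, where $\sigma^2$ is the variance. By the chain rule, its influence function is a polynomial with leading term $x^3/\sigma^3$. In the same way, that of $\gamma_2$ has leading term $x^4/\sigma^4$.

*The quantile-based measures.* By symmetry it suffices to take $x>Q(0.9)$. For $0<p\le0.9$ and small $\epsilon$ we have $F_{\epsilon,x}^{-1}(p)=Q(p/(1-\epsilon))$, so the $p$-th quantile has influence $pQ'(p)$. Using $Q(1-p)=-Q(p)$, we obtain
$$
\operatorname{IF}(x;F,\gamma_{0.25})=\frac{Q'(0.75)-Q'(0.5)}{2Q(0.75)},\qquad
\operatorname{IF}(x;F,\gamma_{0.1,0.3})=\gamma_{0.1,0.3}\{g(0.9)-g(0.7)\},
$$
where $g(p)=(p-\frac12)Q'(p)/Q(p)$. Neither value depends on $x$. Both are positive, because
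$$
Q'(\Phi(z))=\frac{(1+hz^2)e^{hz^2/2}}{\phi(z)}\qquad\text{and}\qquad g(\Phi(z))=(1+hz^2)\int_0^1e^{(1-t^2)z^2/2}\,dt
$$
are strictly increasing for $z>0$. ∎
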